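\documentclass{svproc}

\usepackage{amsmath,amssymb}
\usepackage{url}
\usepackage{hyperref}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}
\def\Fcal{\mathcal{F}}\def\Dcal{\mathcal{D}}\def\Tcal{\mathcal{T}}
\def\Rcal{\mathcal{R}}\def\Bcal{\mathcal{B}}\def\Kcal{\mathcal{K}}
\def\cube{[0,1]^d}
\def\iid{\overset{\textnormal{iid}}{\sim}}

\begin{document}
\mainmatter
\title{A single Besov-Laplace prior is nearly minimax for binary classification under every covariate distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Besov-Laplace priors under every covariate distribution}
\institute{}
\maketitle

\begin{abstract}
We study the recovery of spatially inhomogeneous binary classification surfaces when the covariates follow an arbitrary unknown distribution $\mu$ on $\cube$. We use one hierarchical Besov-Laplace prior, with uniformly distributed scale and regularity, that depends neither on the sample size $n$ nor on the covariates. For log-odds in a ball of $B^\alpha_{pp}$, where $p\in[1,\infty]$ and $\alpha-d/p>0$ lies in the range of the prior regularity, we show that the posterior contracts in $L^2(\mu)$ within a power of $\log n$ of the minimax rate specific to $\mu$, uniformly over all $\mu$. There is no logarithmic loss under a growth condition, which holds for distributions with a non-zero absolutely continuous part and for uniformly perfect ones, such as volume measures on compact manifolds. We also determine the upper exponent of the minimax rate for every $\mu$. It is governed by a R\'enyi dimension of $\mu$ whose order depends on the smoothness. The deterministic rescaling used in earlier work is shown to be polynomially sub-optimal whenever the growth condition holds and this dimension is less than $d$.
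\end{abstract}

\section{Introduction}

In binary classification one observes $n$ independent copies of a pair $(Y,X)$, with $Y\in\{0,1\}$ and $X\in\cube$, and wishes to learn the classification surface $f(x)=P(Y=1|X=x)$. If $\mu$ is the law of $X$, the excess squared error made in predicting a new label is the squared $L^2(\mu)$-distance of the estimate from $f$. The difficulty of the problem thus depends on both $f$ and $\mu$, and both may be spatially inhomogeneous. The surface may vary sharply in small regions. The covariates may cluster at many scales, leave parts of the domain empty, or lie on a set of lower dimension.

Besov-Laplace priors, introduced by Lassas et al.~\cite{LSS09}, were designed for the first kind of inhomogeneity. They are wavelet series with independent Laplace coefficients. Agapiou et al.~\cite{ADH21} proved that, suitably rescaled, they attain the minimax rate over $B^\alpha_{11}$ in the white noise model, which linear estimators and Gaussian priors cannot do \cite{DJ98,AW24}. Adaptive versions are studied in \cite{G23,AS24}, and Dolera et al.~\cite{DFG} give matching upper and lower bounds for deterministic tunings in white noise. Our starting point is the article of Giordano \cite{G25} on binary classification. It obtains the rate $n^{-\alpha/(2\alpha+d)}$ over $B^\alpha_{11}$, $\alpha>d$, for a prior rescaled by $n^{-d/(2\alpha+d)}$, assuming that $\mu$ has a density bounded above and away from zero. Dolmeta and Giordano \cite{DG25} treat unknown $\alpha$ by placing a hyper-prior on the regularity of such a rescaled prior. In these works, both the rate and the tuning are those of a uniform design in dimension $d$.

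For the second kind of inhomogeneity, most results concern H\"older or Sobolev functions. Gaussian process priors can exploit covariates that lie on a manifold \cite{YD16,RBTR23} or on a set of small Minkowski dimension \cite{TWCD}. For Lipschitz functions, local rates have been expressed through the mass that $\mu$ gives to small balls, under doubling conditions \cite{K11,SZ24}. Binev et al.~\cite{BCDDT05} allow any $\mu$, and prove upper bounds over approximation classes that are defined through $\mu$. To our knowledge, the minimax rate over a Besov ball has not been determined for a general covariate distribution, and no prior has been shown to attain it.

In this paper we address both questions. Our main result, Theorem \ref{Theo:Main}, concerns the Besov-Laplace prior whose scale is uniform on $(0,1]$ and whose regularity is uniform on a compact interval $\Gamma\subset(0,\infty)$. It covers log-odds in balls of $B^\alpha_{pp}$, for all $p\in[1,\infty]$ and $\alpha-d/p\in\Gamma$. For \emph{every} $\mu$, the posterior performs as well, up to a power of $\log n$, as the best estimator that knows $\mu$, $\alpha$ and $p$. Under a growth condition on $\mu$ it does so up to a constant. The rate is obtained by counting dyadic cubes. Theorem \ref{Theo:Exponent} computes its upper exponent in terms of a R\'enyi dimension of $\mu$, which can differ from both the Minkowski and the Hausdorff dimension. Theorem \ref{Theo:Subopt} shows that linear estimators are polynomially sub-optimal when $p<2$ and this dimension is positive, and that so is the prior of \cite{G25} when the dimension is less than $d$ and the growth condition holds.

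The main obstacle is the control of hyperparameters that overfit. In \cite{G23} this is done by an $n$-dependent hyper-prior that penalises each of them by its complexity. Here the complexity depends on the unknown $\mu$. We show that no penalty is needed: whatever $\mu$ is, a Besov-Laplace prior that is too complex gives exponentially small mass to the whole region in which tests are not available. This way of excluding hyperparameters follows Rousseau and Szab\'o \cite{RS17}, see also \cite{AS24}; what is new is that the two required estimates can be matched for an arbitrary design. The adaptive partitions that we use go back to Birman and Solomyak \cite{BS67}, and their link with the $L^q$-spectrum of a measure is due to Kesseb\"ohmer and Niemann \cite{KN22}, who studied Kolmogorov widths of Sobolev embeddings. Section \ref{Sec:Discussion} discusses the scope of the results, and Section \ref{Sec:Proofs} contains the proofs.

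\section{Binary classification with hierarchical Besov-Laplace priors}

\subsection{Preliminaries and notation}\label{Sec:Notation}

Throughout, $\mu$ is a Borel probability measure on $\cube$, and $\|\cdot\|_\mu$, $\langle\cdot,\cdot\rangle_\mu$ are the norm and inner product of $L^2(\mu)$. We write $|\cdot|_p$ for the $\ell_p$-norm, and $\lesssim$, $\gtrsim$, $\simeq$ for inequalities up to multiplicative constants. Distances and closed balls $B(x,r)$ in $\cube$ refer to the maximum norm. For $l\ge0$, let $\Dcal_l$ be the partition of $\cube$ into $2^{ld}$ dyadic cubes, half-open except at the boundary of $\cube$. We write $l(Q)=l$ if $Q\in\Dcal_l$.

Let $\{\psi_j\}$ be an orthonormal basis of $L^2(\cube)$ of sufficiently regular, boundary-corrected, tensor product Daubechies wavelets \cite[Section 4.3]{GN16}. We denote by $|j|\in\{0,1,\dots\}$ the resolution level of $\psi_j$, counted from the coarsest one, which includes the scaling functions. We only use the following standard properties.
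\begin{itemize}
\item[(W1)] Each $\psi_j$ is continuous, $\|\psi_j\|_\infty\lesssim2^{|j|d/2}$, and its support has diameter $\lesssim2^{-|j|}$. Each $Q\in\Dcal_l$ meets the supports of a bounded number of wavelets of level $l$.
\item[(W2)] The kernel $\Kcal_l(x,y)=\sum_{|j|\le l}\psi_j(x)\psi_j(y)$ vanishes unless $|x-y|_\infty\lesssim2^{-l}$, and $\int\Kcal_l(x,y)dy=1$ for all $x$.
\end{itemize}
For $\gamma>0$, set $g_j^\gamma:=2^{-|j|(\gamma+d/2)}\psi_j$. If $p\in[1,\infty]$ and $\gamma_0:=\alpha-d/p>0$, the usual wavelet definition of the Besov spaces reads
$$
B^\alpha_{pp}=\Big\{w=\sum_jc_jg_j^{\gamma_0}:\ \|w\|_{B^\alpha_{pp}}:=|c|_p<\infty\Big\}.
$$
By (W1), the series converges uniformly and $\|w\|_\infty\lesssim|c|_\infty$. We always work with this continuous version of $w$, which is a well-defined element of $L^2(\mu)$ even for singular $\mu$.

\subsection{Likelihood, prior and posterior}

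The data $D^{(n)}=\{(Y_i,X_i)\}_{i=1}^n$ are independent pairs with
$$
X_i\sim\mu,\qquad Y_i|X_i\sim\textnormal{Bernoulli}(f(X_i)).
$$
We write $P_f^{(n)}$ and $E_f^{(n)}$ for their law and expectation. The likelihood $L_n(f)=\prod_{i}f(X_i)^{Y_i}(1-f(X_i))^{1-Y_i}$ does not involve $\mu$. With $H(z)=e^z/(1+e^z)$ the logistic link, the ground truth is assumed to belong to
$$
\Fcal:=\{H\circ w:\ \|w\|_{B^\alpha_{pp}}\le R\},\qquad R>0.
$$
By composition theorems \cite[Chapter 5]{RS96}, every $f_0\in B^\alpha_{pp}$, $\alpha>d/p$, with values in $(0,1)$ lies in $\Fcal$ for some $R$.

Fix $\Gamma=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+<\infty$. For $\theta=(\gamma,\tau)\in\Theta:=\Gamma\times(0,1]$, consider the $\gamma$-regular Besov-Laplace random function with scale $\tau$,
\begin{equation}\label{Eq:W}
W_\theta=\tau\sum_j\xi_jg_j^\gamma,\qquad\xi_j\iid\textnormal{Laplace},
\end{equation}
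where the Laplace density is $e^{-|z|}/2$. Our prior $\Pi$ is the law of $H\circ W_\theta$ when $\theta$ is uniform on $\Theta$ and independent of $(\xi_j)$. Up to the labelling of the levels, the prior of \cite{G25} corresponds instead to the fixed value $\theta=(\alpha-d,n^{-d/(2\alpha+d)})$.

The posterior is $d\Pi(f|D^{(n)})\propto L_n(f)d\Pi(f)$. We compare its risk with the minimax risk for the given $\mu$:
\begin{align*}
\Bcal_n(\mu)&:=\sup_{f_0\in\Fcal}E_{f_0}^{(n)}\int\|f-f_0\|_\mu^2\,d\Pi(f|D^{(n)}),\\
\Rcal_n(\mu)&:=\inf_{\hat f}\sup_{f_0\in\Fcal}E_{f_0}^{(n)}\|\hat f-f_0\|_\mu^2 .
\end{align*}
The infimum runs over all estimators, including those that use $\mu,\alpha,p$ and $R$. By Jensen's inequality, the posterior mean of $f$ has maximal risk at most $\Bcal_n(\mu)$. In particular, $\Rcal_n(\mu)\le\Bcal_n(\mu)$.

\section{Main results}\label{Sec:Main}

The covariate distribution enters through the weights and the counting function
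$$
a_\gamma(Q):=2^{-\gamma l(Q)}\mu(Q)^{1/2},\qquad
N_\gamma(t):=\#\{Q\textnormal{ dyadic}:\ a_\gamma(Q)\ge t\},\quad t>0,
$$
where cubes of all levels are counted. Note that $N_\gamma(t)$ is finite, that $N_\gamma(1)=1$, and that $N_\gamma(t)=0$ for $t>1$. Recalling that $\gamma_0=\alpha-d/p$, we define the effective number of parameters by
\begin{equation}\label{Eq:kn}
k_n=k_n(\mu):=\min\big\{k\in\N:\ N_{\gamma_0}(k^{1/p}n^{-1/2})\le k\big\},
\end{equation}
with $\N=\{1,2,\dots\}$ and $1/\infty=0$. We say that $\mu$ satisfies the \emph{growth condition} if, for some $A>1$,
\begin{equation}\label{Eq:G}
N_\gamma(At)\le\tfrac12N_\gamma(t)\qquad\textnormal{for all }t>0,\ \gamma\in\Gamma.\tag{G}
\end{equation}

\begin{theorem}\label{Theo:Main}
Let $p\in[1,\infty]$, $R>0$ and $\alpha-d/p\in\Gamma$.
\begin{enumerate}
\item[(i)] There are constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and every probability measure $\mu$ on $\cube$,
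$$
\frac{c}{\log n}\,\frac{k_n}{n}\le\Rcal_n(\mu)\le\Bcal_n(\mu)\le C(\log n)^{3+d/\gamma_-}\,\frac{k_n}{n}.
$$
\item[(ii)] If $\mu$ satisfies \eqref{Eq:G}, then for all $n\ge n_0$, with $c,C,n_0$ depending on $\mu$ only through $A$,
$$
c\,\frac{k_n}{n}\le\Rcal_n(\mu)\le\Bcal_n(\mu)\le C\,\frac{k_n}{n}.
$$
\end{enumerate}
In both cases, if $\varepsilon_n^2$ denotes the right-hand side, then
$$
\sup_{f_0\in\Fcal}E_{f_0}^{(n)}\Pi\big(f:\|f-f_0\|_\mu>\varepsilon_n\big|D^{(n)}\big)\le2/n .
$$
\end{theorem}

Since the constants in (i) are free of $\mu$, the covariate distribution may change with $n$. For instance, the covariates may lie in a shrinking neighbourhood of a manifold.

To read off the exponent of the rate, consider the $L^q$-spectrum of $\mu$,
$$
\beta_\mu(s):=\limsup_{l\to\infty}\frac1l\log_2\sum_{Q\in\Dcal_l}\mu(Q)^s,\qquad s>0,
$$
and define
\begin{equation}\label{Eq:Dim}
q:=\inf\{s>0:\beta_\mu(s)<2\gamma_0s\},\qquad d_\mu:=\frac{2\gamma_0q}{1-q},\qquad\alpha_\mu:=\alpha-\frac{d-d_\mu}{p}.
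\end{equation}
The function $\beta_\mu$ is convex and non-increasing, and $0\le\beta_\mu(s)\le d(1-s)$ for $s\le1$. Hence $q\le d/(2\gamma_0+d)$ and $d_\mu\in[0,d]$. If $q>0$, then $\beta_\mu(q)=2\gamma_0q$ by continuity, so that $d_\mu=\beta_\mu(q)/(1-q)$ is the upper R\'enyi dimension of $\mu$ of order $q$.

\begin{theorem}\label{Theo:Exponent}
Let $p\in[1,\infty]$, $R>0$ and $\alpha-d/p\in\Gamma$. For every probability measure $\mu$ on $\cube$,
$$
\limsup_{n\to\infty}\frac{\log\Bcal_n(\mu)}{\log n}
=\limsup_{n\to\infty}\frac{\log\Rcal_n(\mu)}{\log n}
=-\frac{2\alpha_\mu}{2\alpha_\mu+d_\mu}.
$$
\end{theorem}

Thus the dimension in the classical formula is replaced by $d_\mu$, and the smoothness is reduced by $(d-d_\mu)/p$, as in a trace theorem. The next corollary lists designs for which the posterior is minimax up to constants. Recall that $\mu$ is \emph{uniformly perfect} if, for some $b\ge2$, we have $\mu(B(x,r/b))\le\mu(B(x,r))/2$ for all $x\in\operatorname{supp}\mu$ and $r\in(0,1]$.

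\begin{corollary}\label{Cor:Examples}
Let $p\in[1,\infty]$, $R>0$ and $\alpha-d/p\in\Gamma$. Every uniformly perfect $\mu$ satisfies \eqref{Eq:G}, so that $\Bcal_n(\mu)\simeq\Rcal_n(\mu)$. Moreover, \eqref{Eq:G} holds and
$$
\Bcal_n(\mu)\simeq\Rcal_n(\mu)\simeq n^{-2\alpha_\mu/(2\alpha_\mu+d_\mu)}
$$
as $n\to\infty$, with constants depending on $\mu$, in each of the following cases.
\begin{enumerate}
\item[(a)] The absolutely continuous part of $\mu$ is non-zero. Then $d_\mu=d$.
\item[(b)] For some $d_*\in(0,d]$, $\mu(B(x,r))\simeq r^{d_*}$ for all $x\in\operatorname{supp}\mu$ and $r\in(0,1]$. Then $d_\mu=d_*$.
\item[(c)] $d=1$ and the binary digits of $X$ are i.i.d.~$\textnormal{Bernoulli}(u)$, $0<u<1$. Then $q$ is the solution of $u^q+(1-u)^q=4^{\gamma_0q}$.
\end{enumerate}
\end{corollary}

Case (a) gives the rate of \cite{G25} adaptively, for all $p$, and with no upper or lower bound on the covariate density. Case (b) includes the normalised volume on an unknown smooth compact submanifold. There the traces of $B^\alpha_{pp}$ form the intrinsic space $B^{\alpha_\mu}_{pp}$ of the manifold \cite{JW84}, so the prior recovers the intrinsic Besov rate although it is built from wavelets on the cube. In case (c) with $u\neq1/2$, the support is the whole interval, but $d_\mu$ is the R\'enyi entropy of order $q\in(0,1)$ of one digit, in bits. It lies strictly between the Hausdorff dimension of $\mu$ and the Minkowski dimension of its support. Neither of these two dimensions therefore gives the minimax rate, even for H\"older classes ($p=\infty$).

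Lastly, we examine two competitors. Let $\Rcal_n^{\rm lin}(\mu)$ be the minimax risk among linear estimators $b_0+\sum_{i}Y_ib_i$, where $b_0,\dots,b_n\in L^2(\mu)$ may depend on $\mu$ and on all the covariates. For $p=1$, let $\Bcal_n^{\rm res}(\mu)$ be defined as $\Bcal_n(\mu)$, but for the rescaled prior of \cite{G25}.

\begin{theorem}\label{Theo:Subopt}
Let $R>0$ and $\alpha-d/p\in\Gamma$.
\begin{enumerate}
\item[(i)] If $1\le p<2$ and $d_\mu>0$, then
$$
\limsup_{n\to\infty}\frac{\log\Rcal_n^{\rm lin}(\mu)}{\log n}\ge-\frac{2\gamma_0+d_\mu}{2\gamma_0+2d_\mu}>-\frac{2\alpha_\mu}{2\alpha_\mu+d_\mu}.
$$
\item[(ii)] If $p=1$, $d_\mu<d$ and \eqref{Eq:G} holds, then $\Bcal_n^{\rm res}(\mu)\gtrsim n^{-2\alpha/(2\alpha+d)}$ for all large $n$. This exceeds $\Bcal_n(\mu)$ by a positive power of $n$.
\end{enumerate}
\end{theorem}

By (i), the advantage over linear methods persists under every design of positive dimension. By (ii), the usual rescaling gains nothing from a low-dimensional design, even when $\alpha$ is known.

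\section{Discussion}\label{Sec:Discussion}

We have shown that one fixed Besov-Laplace prior adapts simultaneously to the smoothness of the classification surface, to its degree of spatial inhomogeneity, and to the distribution of the covariates. The procedure does not estimate a dimension, a manifold or a design density.

Three restrictions should be kept in mind. First, the surfaces in $\Fcal$ are continuous and bounded away from $0$ and $1$. Some condition like $\alpha>d/p$ is inherent in a statement about all $\mu$, since for $\alpha<d/p$ the elements of $B^\alpha_{pp}$ have no point values. Second, the prior regularity is bounded below by $\gamma_->0$, and our constants deteriorate as $\gamma_-\to0$. Mixtures with very rough components are known to be delicate in binary regression \cite{DF93}. Third, we do not claim that the powers of $\log n$ in Theorem \ref{Theo:Main}(i) are sharp. The exact order of $\sup_\mu\Bcal_n(\mu)/\Rcal_n(\mu)$ remains open.

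A further question is the behaviour of the same posterior under covariate shift, when the loss is measured in $L^2(\nu)$ for some $\nu\ne\mu$. Our tests only control the $L^2(\mu)$-distance, so this would need different arguments.

\section{Proofs}\label{Sec:Proofs}

We prove the two parts of Theorem \ref{Theo:Main} together by setting
$$
\Lambda:=\log n\ \textnormal{ in part (i)},\qquad\Lambda:=1\ \textnormal{ under \eqref{Eq:G}}.
$$
In Sections \ref{Sec:Trees}--\ref{Sec:ProofMain}, $n$ is large, and all constants (including the threshold for $n$) depend only on $d$, the wavelet basis, $\Gamma$, $\alpha$, $p$, $R$ and, under \eqref{Eq:G}, on $A$. The constants $c,C$ may change from line to line. We drop $\gamma$ from $a_\gamma$, $N_\gamma$ and $g_j^\gamma$ when it is fixed.

\subsection{Counting dyadic cubes}\label{Sec:Trees}

For $t\le1$, let $\Tcal_t:=\{Q:a(Q)\ge t\}$. We call the maximal dyadic cubes outside $\Tcal_t$ the \emph{stopping cubes}.

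\begin{lemma}\label{Lem:Tree}
Let $\gamma\in\Gamma$ and $t\in(0,1]$.
\begin{enumerate}
\item[(i)] The stopping cubes partition $\cube$, and $\sum_{Q\notin\Tcal_t}a(Q)^2\lesssim t^2N(t)$.
\item[(ii)] For all $B\ge1$, $N(t/B)\lesssim B^{2d/(2\gamma+d)}N(t)$.
\item[(iii)] If $t\ge1/n$, then $\sum_j\log(1+\|g_j\|_\mu^2/t^2)\lesssim\Lambda N(t)$.
\item[(iv)] If $t\ge1/n$, there are $m\gtrsim N(t)/\Lambda$ functions $g_j$ with pairwise disjoint supports and $\|g_j\|_\mu\gtrsim t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cubes $Q$ lying $i$ generations below a dyadic cube $S$ satisfy
\begin{equation}\label{Eq:Decay}
\sum_Qa(Q)^2=2^{-2\gamma i}a(S)^2 .
\end{equation}
Hence $\Tcal_t$ is a finite tree with root $\cube$. The stopping cubes are the children of its members that are not in $\Tcal_t$. They form a partition, and there are at most $2^dN(t)$ of them. Summing \eqref{Eq:Decay} over $i\ge0$ and over the stopping cubes $S$ gives (i). By \eqref{Eq:Decay} again, the number of dyadic cubes with $a(Q)\ge t/B$ inside one stopping cube is at most
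$$
\sum_{i\ge0}\min\{2^{id},B^22^{-2\gamma i}\}\lesssim B^{2d/(2\gamma+d)},
$$
which gives (ii).

For (iii), property (W1) yields
\begin{equation}\label{Eq:gj}
\|g_j\|_\mu^2\lesssim\sum_{Q\in\Dcal_{|j|}:\ Q\cap\operatorname{supp}g_j\ne\emptyset}a(Q)^2,
\end{equation}
and each $Q$ occurs for a bounded number of $j$. Since $x\mapsto\log(1+x)$ is subadditive, the sum in (iii) is at most a multiple of
$$
\sum_Q\log\Big(1+\frac{a(Q)^2}{t^2}\Big)\lesssim N(t)+\sum_{Q\in\Tcal_t}\log_2\frac{a(Q)}t\lesssim\sum_{i\ge0}N(2^it),
$$
where we used (i) for the cubes outside $\Tcal_t$. The last sum has at most $1+\log_2n$ non-zero terms, each at most $N(t)$. Under \eqref{Eq:G} its terms decay geometrically. This proves (iii).

For (iv), (W2) and the Cauchy-Schwarz inequality give $\Kcal_l(x,x)=\int\Kcal_l(x,y)^2dy\gtrsim2^{ld}$, while (W1) gives $\Kcal_l(x,x)\lesssim2^{ld}$. So there is a constant $l_0$ such that
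$$
\sum_{l<|j|\le l+l_0}\psi_j(x)^2\ge2^{ld}\qquad\textnormal{for all }x\in\cube,\ l\ge0 .
$$
Let $Q\in\Tcal_t$, and integrate this inequality, with $l=l(Q)$, over $Q$ with respect to $\mu$. Only a bounded number of terms contribute. One of them, with index $j(Q)$, thus satisfies $\|g_{j(Q)}\|_\mu\gtrsim a(Q)\ge t$. Its support meets $Q$ and has diameter $\lesssim2^{-l(Q)}$.

Now go through $\Tcal_t$ from the finest level to the coarsest, and retain $Q$ if the support of $g_{j(Q)}$ is disjoint from those of the functions retained before. Let $m$ be the number of retained cubes. Each $Q\in\Tcal_t$ lies within distance $C2^{-l(Q)}$ of a retained cube $Q'$ with $l(Q')\ge l(Q)$, and hence of the cube $Q''\supseteq Q'$ of level $l(Q)$. A given $Q''$ arises from a bounded number of cubes $Q$. Fix $i\in\N$. At most $im$ cubes $Q''$ arise with $l(Q')-l(Q)<i$, and all the others satisfy $a(Q'')\ge2^{\gamma i}t$ by \eqref{Eq:Decay}. Therefore
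$$
N(t)\le C\{im+N(2^{\gamma i}t)\}.
$$
In general, we take $i\simeq\log n$ such that $2^{\gamma i}t>1$, and the last term vanishes. Under \eqref{Eq:G}, we take a constant $i$ such that $CN(2^{\gamma i}t)\le N(t)/2$. In both cases $N(t)\lesssim\Lambda m$.\qed
\end{proof}

\subsection{Concentration and anti-concentration of the prior}\label{Sec:Prior}

Suppose that the random variables $\eta_j$ satisfy $P(|\eta_j|>x)\le e^{-x}$ for all $x\ge0$. By a union bound, $|\eta_j|\le x+d|j|$ for all $j$ outside an event of probability $Ce^{-x}$. Hence
\begin{equation}\label{Eq:Xi}
\Xi(\eta):=\sum_{l\ge0}(l+1)2^{-l\gamma_-}\max_{|j|=l}|\eta_j|\quad\textnormal{satisfies}\quad P(\Xi(\eta)>x)\le Ce^{-cx}.
\end{equation}
By (W1), $\|\sum_j\eta_jg_j^\gamma\|_\infty\lesssim\Xi(\eta)$ for all $\gamma\in\Gamma$. Likewise, if $W_\theta$ and $W_{\theta'}$ are built from the same $\xi$, then $\|W_\theta-W_{\theta'}\|_\infty\lesssim|\theta-\theta'|_\infty\Xi(\xi)$. In particular,
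\begin{equation}\label{Eq:Coupling}
P(\|W_\theta-W_{\theta'}\|_\infty>1/n)\le e^{-n^{3/2}}\qquad\textnormal{if }|\theta-\theta'|_\infty\le n^{-3}.
\end{equation}

We measure the complexity of $\theta=(\gamma,\tau)$ by
$$
k(\theta):=\Lambda N_\gamma(t_\theta)\ge1,\qquad t_\theta:=\min\{1,(\tau\sqrt n)^{-1}\}\in[n^{-1/2},1].
$$
For a finitely supported sequence $h$, write $w_h:=\tau\sum_jh_jg_j$ and $\kappa(h):=\sum_j\min\{h_j^2,|h_j|\}$.

\begin{lemma}\label{Lem:Prior}
Let $\theta=(\gamma,\tau)\in\Theta$ and $k\ge k(\theta)$.
\begin{enumerate}
\item[(i)] If $\kappa(h)\le k$, then
$$
P\big(\|W_\theta-w_h\|_\mu\le C\sqrt{k/n},\ \|W_\theta-w_h\|_\infty\le C\big)\ge e^{-Ck}.
$$
\item[(ii)] There is a set of at most $e^{Ck}$ continuous functions such that, with probability at least $1-e^{-k}$, $W_\theta$ is within $L^2(\mu)$-distance $C\sqrt{k/n}$ of one of them.
\item[(iii)] For all $f_0\in\Fcal$ and $s\in[1/n,1]$,
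$$
P\big(\|H\circ W_\theta-f_0\|_\mu^2\le c\tau^2s^2N(s)/\Lambda\big)\le e^{-cN(s)/\Lambda}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j:=\sqrt n\,\tau\|g_j\|_\mu\le\|g_j\|_\mu/t_\theta$ and $I:=\{j:u_j>1\}$. By Lemma \ref{Lem:Tree}(iii),
\begin{equation}\label{Eq:uj}
|I|+\sum_{j\in I}\log u_j+\sum_{j\notin I}u_j^2\lesssim k .
\end{equation}

(i) Let $\tilde P$ be the product law under which $\xi_j-h_j$ is uniform on $[-1/u_j,1/u_j]$ for $j\in I$, and standard Laplace for $j\notin I$. It differs from $P$ in finitely many coordinates. A coordinate $j\in I$ contributes at most $\log u_j+|h_j|+1$ to the Kullback-Leibler divergence $KL(\tilde P,P)$, and a coordinate $j\notin I$ contributes $|h_j|+e^{-|h_j|}-1\le\min\{h_j^2,|h_j|\}$. Since $|h_j|\le1+\min\{h_j^2,|h_j|\}$, \eqref{Eq:uj} gives $KL(\tilde P,P)\lesssim k$.

Under $\tilde P$, the variables $\xi_j-h_j$ are independent and centred, so that
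$$
n\tilde E\|W_\theta-w_h\|_\mu^2\le2\sum_j\min\{1,u_j^2\}\lesssim k .
$$
They also satisfy the tail bound required for \eqref{Eq:Xi}. For large $C$, the event $\mathcal E$ in (i) therefore has $\tilde P(\mathcal E)\ge1/2$. The claim follows from the entropy inequality $\tilde P(\mathcal E)\log(1/P(\mathcal E))\le KL(\tilde P,P)+\log2$.

(ii) Choose a finite set $J\supseteq I$ such that the part of the series \eqref{Eq:W} outside $J$ has $L^2(\mu)$-norm at most $n^{-1/2}$ with probability at least $1-e^{-k}/2$. By \eqref{Eq:uj} and Markov's inequality, the set
$$
\mathcal A:=\Big\{x\in\R^J:\ \sum_{j\in I}|x_j|\le Ck,\ \ \Big\|\tau\sum_{j\in J\setminus I}x_jg_j\Big\|_\mu\le C\sqrt{k/n}\Big\}
$$
has probability at least $1/2$ for large $C$. Talagrand's inequality for the product Laplace measure \cite{T91,M91} states that, for an absolute constant $C$ and all $y>0$,
$$
P\big((\xi_j)_{j\in J}\notin\mathcal A+C\sqrt y\,U_2+Cy\,U_1\big)\le e^{-y}/P(\mathcal A),
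$$
where $U_1,U_2$ are the $\ell_1$- and $\ell_2$-unit balls of $\R^J$. Take $y=k+\log4$, and note that $\kappa(h'+h'')\le4(|h'|_2^2+|h''|_1)$. Absorbing the coordinates in $I$ of the point of $\mathcal A$ into the $\ell_1$-part, we find that with probability at least $1-e^{-k}$, $W_\theta$ is within distance $C\sqrt{k/n}$ of the set $\{w_h:\kappa(h)\le C'k\}$, for a constant $C'\ge1$.

By (i), applied with $C'k$, the balls of radius $C''\sqrt{k/n}$ centred in this set all have probability at least $e^{-C''k}$. A maximal disjoint family of such balls thus has at most $e^{C''k}$ members, and their centres form a $2C''\sqrt{k/n}$-net of the set. This proves (ii).

(iii) Take the $m\gtrsim N(s)/\Lambda$ functions $g_j$ from Lemma \ref{Lem:Tree}(iv) with $t=s$. Condition on all the other coefficients, and let $V$ be the corresponding part of the series. For each selected $j$, set
$$
\delta_j(x):=\big\|\{H\circ(V+x\tau g_j)-f_0\}1_{\operatorname{supp}g_j}\big\|_\mu,\qquad x\in\R .
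$$
The supports being disjoint, $\|H\circ W_\theta-f_0\|_\mu^2\ge\sum_j\delta_j(\xi_j)^2$.

For $z_0$ in a bounded interval and all $z\in\R$, we have $|H(z)-H(z_0)|\gtrsim\min\{1,|z-z_0|\}$. Hence $|H(z)-H(z_0)|+|H(z')-H(z_0)|\gtrsim\min\{1,|z-z'|\}$ for all $z,z'$. Since $\|H^{-1}\circ f_0\|_\infty\lesssim1$ and $\|\tau g_j\|_\infty\lesssim1$, it follows that for a constant $c_0>0$,
$$
\delta_j(x)+\delta_j(x')\ge2c_0\tau s\min\{1,|x-x'|\},\qquad x,x'\in\R .
$$
The set $\{x:\delta_j(x)<c_0\tau s\}$ therefore has diameter at most $1$, and Laplace probability at most $1/2$. By Hoeffding's inequality, $\delta_j(\xi_j)\ge c_0\tau s$ for more than $m/4$ indices, with conditional probability at least $1-e^{-m/8}$. This proves (iii).\qed
\end{proof}

\subsection{Proof of Theorem \ref{Theo:Main}}\label{Sec:ProofMain}

We first collect some properties of $k_n$. Lemma \ref{Lem:Tree}(ii) with $t=1$ shows that $N_{\gamma_0}(s)\lesssim s^{-2d/(2\gamma_0+d)}$ for all $s>0$. Since $p(2\alpha+d)\ge3d$, we obtain
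\begin{equation}\label{Eq:knBound}
k_n\lesssim n^{d/(2\alpha+d)},\qquad t_n:=k_n^{1/p}n^{-1/2}\lesssim n^{-1/6}.
\end{equation}
Moreover,
\begin{equation}\label{Eq:Sandwich}
N_{\gamma_0}(t_n)\le k_n\le N_{\gamma_0}(t_n/2).
\end{equation}
The second inequality is clear if $k_n=1$. Otherwise it follows from the minimality of $k_n$, as $t_n/2\le(k_n-1)^{1/p}n^{-1/2}$. Set $K:=\Lambda k_n$. Then $K=o(n)$ and $K\gtrsim\log n$. Under \eqref{Eq:G}, the latter holds because $N_{\gamma_0}(A^{-i})\ge2^i$ for all $i$, so that $k_n\ge N_{\gamma_0}(t_n)\ge n^c$.

\paragraph{Step 1: the minimax lower bound.}
Let $\gamma=\gamma_0$. By Lemma \ref{Lem:Tree}(iv) and \eqref{Eq:Sandwich}, there are $m$ functions $g_j$ with disjoint supports and $\|g_j\|_\mu\gtrsim t_n$, where, discarding some if necessary, $k_n/\Lambda\lesssim m\le k_n$. For $\sigma\in\{-1,1\}^m$ and a small constant $\eta>0$, let
$$
w^\sigma:=\frac\eta{\sqrt n}\sum_j\sigma_j\frac{g_j}{\|g_j\|_\mu}.
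$$
This function has at most $k_n$ non-zero coefficients, each of size $\lesssim\eta k_n^{-1/p}$. So $H\circ w^\sigma\in\Fcal$ if $\eta$ is small. Changing the sign $\sigma_j$ changes $H\circ w^\sigma$ only on the support of $g_j$, by an amount $\gtrsim\eta^2/n$ in squared $L^2(\mu)$-norm. The Kullback-Leibler divergence between the two laws of $D^{(n)}$ is $\lesssim\eta^2$. Assouad's lemma \cite[Theorem 2.12]{T09} yields $\Rcal_n(\mu)\gtrsim m/n\gtrsim k_n/(\Lambda n)$.

\paragraph{Step 2: prior mass.}
Let $f_0=H\circ w_0$, where $w_0=\sum_jc_jg_j^{\gamma_0}$ and $|c|_p\le R$. Put $\tau_0:=k_n^{-1/p}$ and $\theta_0:=(\gamma_0,\tau_0)$. Then $t_{\theta_0}=t_n$ and $k(\theta_0)\le K$.

Let $J$ be the set of indices $j$ such that either $|c_j|>R\tau_0$, or the support of $\psi_j$ meets a cube of $\Tcal_{t_n}$ of level $|j|$. Then $|J|\lesssim k_n$, by the bound on $|c|_p$, (W1) and \eqref{Eq:Sandwich}. For $h_j:=c_j1_{\{j\in J\}}/\tau_0$, H\"older's inequality gives
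$$
\kappa(h)\le|h|_1\le R|J|^{1-1/p}/\tau_0\lesssim k_n .
$$
Consider the remainder $w_0-w_h=\sum_{j\notin J}c_jg_j$ on a stopping cube $S$. All strict ancestors of $S$ are in $\Tcal_{t_n}$, so only levels $|j|\ge l(S)$ contribute, with coefficients at most $R\tau_0$ in absolute value. Thus $|w_0-w_h|\lesssim\tau_02^{-\gamma_0l(S)}$ on $S$. In particular $\|w_0-w_h\|_\infty\lesssim1$, and by Lemma \ref{Lem:Tree}(i),
$$
\|w_0-w_h\|_\mu^2\lesssim\tau_0^2\sum_Sa(S)^2\lesssim\tau_0^2t_n^2k_n=k_n/n .
$$
We apply Lemma \ref{Lem:Prior}(i) at $\theta_0$ with $k\simeq K$, and use \eqref{Eq:Coupling} to extend the bound to all $\theta$ with $|\theta-\theta_0|_\infty\le n^{-3}$. These have hyper-prior mass $\gtrsim n^{-6}$. Since $\log n\lesssim K=o(n)$, we obtain $\Pi(\mathcal U_K)\ge e^{-CK}$, where
$$
\mathcal U_k:=\big\{H\circ w:\ \|w-w_0\|_\mu\le C\sqrt{k/n},\ \|w\|_\infty\le C\big\}.
$$
For $f\in\mathcal U_k$,
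$$
E_{f_0}^{(n)}\frac{L_n(f_0)}{L_n(f)}=\Big(1+\int\frac{(f-f_0)^2}{f(1-f)}d\mu\Big)^n\le e^{C'k}.
$$
Jensen's inequality for $x\mapsto1/x$ and Markov's inequality then give, for any prior $\Pi'$ with $\Pi'(\mathcal U_k)>0$ and any $y>0$,
\begin{equation}\label{Eq:Evidence}
P_{f_0}^{(n)}\Big(\int\frac{L_n(f)}{L_n(f_0)}d\Pi'(f)\le\Pi'(\mathcal U_k)e^{-C'k-y}\Big)\le e^{-y}.
\end{equation}
Taking $y=\log n$, we conclude that for a constant $C_1$,
\begin{equation}\label{Eq:Denominator}
P_{f_0}^{(n)}\Big(\int\frac{L_n(f)}{L_n(f_0)}d\Pi(f)\le e^{-C_1K}\Big)\le\frac1n .
\end{equation}

\paragraph{Step 3: tests.}
Partition $\Theta$ into $O(n^6)$ rectangular cells of diameter at most $n^{-3}$, and pick a point $\theta$ in each. Let $\Pi_\theta$ be the law of $f$ under the prior, conditionally on the hyperparameter falling in the cell of $\theta$. We claim that there is a constant $M\ge1$ such that, for every cell and every $k\ge k(\theta)$, some test $\Psi_\theta$ satisfies
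\begin{equation}\label{Eq:Tests}
\begin{split}
E_{f_0}^{(n)}\Psi_\theta&\le e^{-k},\\
\int_{\|f-f_0\|_\mu>M\sqrt{k/n}}E_f^{(n)}(1-\Psi_\theta)\,d\Pi_\theta(f)&\le2e^{-k}+e^{-n^{3/2}}.
\end{split}
\end{equation}
Let $d_H(f,f')$ be the Hellinger distance between the laws of one observation. The functions $\sqrt H$ and $\sqrt{1-H}$ are bounded and Lipschitz, so that for all $w,v$,
$$
\|H\circ w-H\circ v\|_\mu\lesssim d_H(H\circ w,H\circ v)\lesssim\|w-v\|_\mu .
$$
By Lemma \ref{Lem:Prior}(ii) and \eqref{Eq:Coupling}, there are at most $e^{Ck}$ Hellinger balls of radius $C\sqrt{k/n}$ whose union has $\Pi_\theta$-mass at least $1-e^{-k}-e^{-n^{3/2}}$. For any $f_1$, there is a test of $f_0$ against $\{f:d_H(f,f_1)\le d_H(f_0,f_1)/2\}$ with both errors at most $\exp(-cn\,d_H^2(f_0,f_1))$, for an absolute constant $c>0$ \cite[Appendix D]{GvdV17}. Let $\Psi_\theta$ be the maximum of these tests over the centres $f_1$ of those balls that meet $\{f:\|f-f_0\|_\mu>M\sqrt{k/n}\}$. For large $M$, such centres satisfy $d_H(f_0,f_1)\gtrsim M\sqrt{k/n}$, and \eqref{Eq:Tests} follows.

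\paragraph{Step 4: hyperparameters that overfit.}
Let $\rho:=2d/(2\gamma_-+d)<2$. For large constants $C_2,C_3,C_4\ge1$, define
$$
K_0:=C_2K,\qquad B:=(C_3\Lambda^2)^{1/(2-\rho)},\qquad K_1:=C_4\Lambda^2B^\rho K_0 .
$$
Since $2\rho/(2-\rho)=d/\gamma_-$, we have $K_1\simeq\Lambda^{3+d/\gamma_-}k_n$. We claim that
\begin{equation}\label{Eq:Overfit}
\Pi_\theta\big(f:\|f-f_0\|_\mu\le M\sqrt{k(\theta)/n}\big)\le2e^{-K_0}\qquad\textnormal{whenever }k(\theta)>K_1 .
\end{equation}
Write $\theta=(\gamma,\tau)$ and let $s:=\min\{1,Bt_\theta\}$. By Lemma \ref{Lem:Tree}(ii), $N_\gamma(t_\theta)\lesssim B^\rho N_\gamma(s)$, whence
\begin{equation}\label{Eq:Ns}
\frac{N_\gamma(s)}\Lambda\gtrsim\frac{k(\theta)}{\Lambda^2B^\rho}\ge C_4K_0 .
\end{equation}
Here and in the next display, the implicit constant does not depend on $C_2,C_3,C_4$. For large $C_4$, \eqref{Eq:Ns} forces $N_\gamma(s)>1$, and so $s<1$. Consequently $s=Bt_\theta=B/(\tau\sqrt n)$, and
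$$
\frac{\tau^2s^2N_\gamma(s)}\Lambda\gtrsim\frac{B^{2-\rho}}{\Lambda^2}\,\frac{k(\theta)}n=C_3\frac{k(\theta)}n .
$$
For large $C_3$ and $C_4$, Lemma \ref{Lem:Prior}(iii) now gives
$$
P\big(\|H\circ W_\theta-f_0\|_\mu\le2M\sqrt{k(\theta)/n}\big)\le e^{-K_0}.
$$
Together with \eqref{Eq:Coupling} and $K_0=o(n)$, this proves \eqref{Eq:Overfit}.

\paragraph{Step 5: conclusion.}
In each cell, take the test from \eqref{Eq:Tests} with $k=\max\{k(\theta),K_1\}\ge K_0$. Let $\Psi$ be the maximum of these tests, and let $\mathcal V:=\{f:\|f-f_0\|_\mu>M\sqrt{K_1/n}\}$. Then $E_{f_0}^{(n)}\Psi\lesssim n^6e^{-K_0}$. If $k(\theta)\le K_1$, the integral in \eqref{Eq:Tests} extends over $\mathcal V$. Otherwise, the part of $\mathcal V$ that it omits is controlled by \eqref{Eq:Overfit}. Averaging over the cells,
$$
E_{f_0}^{(n)}\Big[(1-\Psi)\int_{\mathcal V}\frac{L_n(f)}{L_n(f_0)}d\Pi(f)\Big]=\int_{\mathcal V}E_f^{(n)}(1-\Psi)\,d\Pi(f)\le5e^{-K_0}.
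$$
Combining this with \eqref{Eq:Denominator}, and taking $C_2$ large,
$$
E_{f_0}^{(n)}\Pi(\mathcal V|D^{(n)})\le\frac1n+Cn^6e^{-C_2K}+5e^{-(C_2-C_1)K}\le\frac2n ,
$$
uniformly in $f_0\in\Fcal$. Since $\|f-f_0\|_\mu\le1$, it follows that $\Bcal_n(\mu)\le(M^2K_1+2)/n\lesssim\Lambda^{3+d/\gamma_-}k_n/n$.\qed

\subsection{Proof of Theorem \ref{Theo:Exponent}}

From now on, constants may depend on $\mu$. By \eqref{Eq:Dim}, $q=d_\mu/(2\gamma_0+d_\mu)$ and $\alpha_\mu=\gamma_0+d_\mu/p$. In view of Theorem \ref{Theo:Main}(i), it suffices to prove that
\begin{equation}\label{Eq:knExponent}
\limsup_{n\to\infty}\frac{\log k_n}{\log n}=\frac q{1+2q/p}=\frac{d_\mu}{2\alpha_\mu+d_\mu}.
\end{equation}
Let $\gamma=\gamma_0$. The function $s\mapsto\beta_\mu(s)-2\gamma_0s$ is strictly decreasing. By the root test, the series
$$
\sum_Qa(Q)^{2s}=\sum_{l\ge0}2^{-2\gamma_0sl}\sum_{Q\in\Dcal_l}\mu(Q)^s
$$
therefore converges for $s>q$ and diverges for $0<s<q$.

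If $s>q$, convergence gives $N(t)\lesssim t^{-2s}$, and so $k_n\lesssim n^{s/(1+2s/p)}$ by \eqref{Eq:kn}. If $0<s<q$, then $N(t)>t^{-2s}$ for arbitrarily small $t$, since otherwise the series would converge for every exponent larger than $s$. For such $t$, put $k:=\lfloor t^{-2s}\rfloor$ and $n:=\lceil k^{2/p}t^{-2}\rceil$. Every $k'\le k$ satisfies $N((k')^{1/p}n^{-1/2})\ge N(t)>k'$, so that $k_n>k$. As $t\to0$, $\log k/\log n\to s/(1+2s/p)$. Letting $s\to q$ proves \eqref{Eq:knExponent}; when $q=0$, the lower bound follows from $k_n\ge1$.\qed

\subsection{Proof of Corollary \ref{Cor:Examples}}

Let $\mu$ be uniformly perfect. Put $M:=4\cdot5^d$, and fix $i\in\N$ with $2^{-i}\le b^{-M}$. Given $Q\in\Dcal_l$ with $\mu(Q)>0$, choose $Q_1\subset Q$ in $\Dcal_{l+i}$ with $\mu(Q_1)\ge2^{-id}\mu(Q)$, and a point $x\in Q_1\cap\operatorname{supp}\mu$. Let $r_\nu:=2^{-l}b^{-\nu}$, so that $Q_1\subseteq B(x,r_M)$. Each of the annuli $B(x,r_{\nu-1})\setminus B(x,r_\nu)$, $1\le\nu\le M$, has mass at least $\mu(B(x,r_\nu))\ge\mu(Q_1)$, and meets at most $2^{(i+2)d}$ cubes of $\Dcal_{l+i}$. It therefore meets one of mass at least $2^{-(2i+2)d}\mu(Q)$. The annuli have width at least $2^{-l-i}$, so a cube of $\Dcal_{l+i}$ meets at most two of them.

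We have thus found $M/2$ distinct cubes $Q'\in\Dcal_{l+i}$, within distance $2^{-l}$ of $Q$, with $a_\gamma(Q')\ge a_\gamma(Q)/A$ for $A:=2^{i\gamma_++(i+1)d}$ and all $\gamma\in\Gamma$. A given $Q'$ arises from at most $5^d$ cubes $Q$. Hence $N_\gamma(t/A)\ge2N_\gamma(t)$ for all $t>0$, which is \eqref{Eq:G}.

In cases (a)--(c), we show that uniformly in $t\in(0,1]$ and $\gamma\in\Gamma$,
\begin{equation}\label{Eq:Power}
N_\gamma(t)\simeq t^{-2q(\gamma)},\qquad\textnormal{where }\inf_{\gamma\in\Gamma}q(\gamma)>0 .
\end{equation}
This implies \eqref{Eq:G} and $k_n\simeq n^{q(\gamma_0)/(1+2q(\gamma_0)/p)}$. Then $q=q(\gamma_0)$ by \eqref{Eq:knExponent}, and the claims follow from Theorem \ref{Theo:Main}(ii).

In case (a), $\mu$ dominates a multiple of the Lebesgue measure on a set of positive volume. So, at every level $l$, at least $c2^{ld}$ cubes have mass at least $c2^{-ld}$. This gives the lower bound in \eqref{Eq:Power} with $q(\gamma)=d/(2\gamma+d)$, and Lemma \ref{Lem:Tree}(ii) gives the upper bound.

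In case (b), a packing argument shows that at most $C2^{ld_*}$ cubes of $\Dcal_l$ meet the support, and each has mass at most $C2^{-ld_*}$. The masses sum to one, so at least $c2^{ld_*}$ of them are at least $c2^{-ld_*}$. This gives \eqref{Eq:Power} with $q(\gamma)=d_*/(2\gamma+d_*)$.

In case (c), let $q(\gamma)\in(0,1)$ be the root $s$ of $u^s+(1-u)^s=4^{\gamma s}$, which is continuous in $\gamma$. Then $a(Q)^{2q(\gamma)}$ equals the sum of the same quantity over the two children of $Q$. Hence the $N(t)+1$ stopping intervals satisfy $\sum_Sa(S)^{2q(\gamma)}=1$. Each of them has $a(S)\simeq t$, because the weights of a child and its parent are comparable. This proves \eqref{Eq:Power}.\qed

\subsection{Proof of Theorem \ref{Theo:Subopt}}

Let $\gamma=\gamma_0$ throughout.

(i) Let $k_n'$ be defined by \eqref{Eq:kn} with the same $\gamma_0$ but with $p=2$, and put $t:=\frac12\sqrt{k_n'/n}$. By \eqref{Eq:Sandwich} and Lemma \ref{Lem:Tree}(iv), there are $m\gtrsim k_n'/\log n$ functions $g_j$ with disjoint supports and $\|g_j\|_\mu\gtrsim t$. The class $\Fcal$ contains the constant $1/2$ and the functions $f_j:=H\circ(Rg_j)$. We may write $f_j=1/2+\delta_je_j$, where the $e_j$ are orthonormal in $L^2(\mu)$ and $\delta_j\gtrsim t$.

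Let $\hat f=b_0+\sum_iY_ib_i$ have maximal risk $r<\infty$. Its conditional variance given the covariates, under $f_0=1/2$, shows that $\sum_jE\sum_{i=1}^n\langle b_i,e_j\rangle_\mu^2\le4r$. Choose $j$ with $E\sum_{i=1}^n\langle b_i,e_j\rangle_\mu^2\le4r/m$. Comparing the means of $\langle\hat f,e_j\rangle_\mu$ under $f_j$ and under $1/2$, and using the Cauchy-Schwarz inequality,
$$
\delta_j-2\sqrt r\le\delta_j\,E\sum_{i=1}^n\langle b_i,e_j\rangle_\mu\,e_j(X_i)\le2\delta_j\sqrt{rn/m}.
$$
Thus $r\ge\min\{\delta_j^2,m/n\}/16\gtrsim k_n'/(n\log n)$. By \eqref{Eq:knExponent} with $p=2$, the upper exponent of this bound is $q/(1+q)-1=-(2\gamma_0+d_\mu)/(2\gamma_0+2d_\mu)$. It exceeds $q/(1+2q/p)-1$ when $p<2$ and $q>0$.

(ii) We exhibit a ground truth whose neighbourhood has too little prior mass, following the method of Castillo \cite{C08}. Here $\Lambda=1$, $\tau=n^{-d/(2\alpha+d)}$ and $\theta=(\gamma_0,\tau)$. One checks that $t_\theta^{-2d/(2\gamma_0+d)}=1/\tau$. The assumption $d_\mu<d$ means that $q<d/(2\gamma_0+d)$, so the proof of Theorem \ref{Theo:Exponent} gives $k(\theta)=N(t_\theta)=o(1/\tau)$. Let
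$$
s:=\eta(n\tau)^{-1/2}=\eta n^{-\alpha/(2\alpha+d)},
$$
where $\eta>0$ is a small constant. The constants below do not depend on $\eta$ once $n$ is large.

Normalising the functions from Lemma \ref{Lem:Tree}(iv) with $t=s$ gives orthonormal $e_1,\dots,e_m$ in $L^2(\mu)$, where $m\gtrsim N(s)$. Let $I$ be the set of $j$ such that the support of $\psi_j$ meets a cube of $\Tcal_{Bs}$ of level $|j|$. By \eqref{Eq:G}, we can fix a constant $B\ge1$ so that $|I|\le CN(Bs)\le m/8$. By \eqref{Eq:gj} and Lemma \ref{Lem:Tree}(i), $\sum_{j\notin I}\|g_j\|_\mu^2\lesssim s^2m$. Let $e_i'$ be the projection of $e_i$ onto the orthogonal complement of $\{g_j:j\in I\}$ in $L^2(\mu)$. Bessel's inequality gives
$$
\sum_{i=1}^m(1-\|e_i'\|_\mu^2)\le|I|\le\frac m8,\qquad\sum_{i=1}^m\sum_j\langle g_j,e_i'\rangle_\mu^2\le\sum_{j\notin I}\|g_j\|_\mu^2\lesssim s^2m .
$$
So some $i$ satisfies both $\|e_i'\|_\mu^2\ge1/2$ and $\sum_j\langle g_j,e_i'\rangle_\mu^2\lesssim s^2$. Put $w_0:=c_0se_i$, where the constant $c_0>0$ is so small that $f_0:=H\circ w_0\in\Fcal$.

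If $\|W_\theta\|_\infty\le1$ and $\|H\circ W_\theta-f_0\|_\mu\le c_1s$ for a small enough constant $c_1$, then $\|W_\theta-w_0\|_\mu\le c_0s/4$. Since $\langle w_0,e_i'\rangle_\mu\ge c_0s/2$, this implies
$$
\tau\sum_j\xi_j\langle g_j,e_i'\rangle_\mu=\langle W_\theta,e_i'\rangle_\mu\ge c_0s/4 .
$$
We have $E\exp(\sum_jy_j\xi_j)=\prod_j(1-y_j^2)^{-1}\le2$ whenever $|y|_2^2\le1/2$. Hence the last event has probability at most $2e^{-c/\tau}$. Also, $P(\|W_\theta\|_\infty>1)\lesssim e^{-c/\tau}$ by \eqref{Eq:Xi}. The ball $\{f:\|f-f_0\|_\mu\le c_1s\}$ therefore has prior mass $\lesssim e^{-c/\tau}$.

On the other hand, $k:=ns^2=\eta^2/\tau$ exceeds $k(\theta)$ for large $n$, and $\|w_0\|_\mu=c_0\sqrt{k/n}$. By Lemma \ref{Lem:Prior}(i) with $h=0$, the set $\mathcal U_k$ has prior mass at least $e^{-Ck}$. By \eqref{Eq:Evidence} with $y=k$, the prior integral of $L_n(f)/L_n(f_0)$ exceeds $e^{-C\eta^2/\tau}$ with probability tending to one. By Fubini's theorem, the expected posterior mass of the above ball is thus at most $o(1)+Ce^{-(c-C\eta^2)/\tau}$, which tends to zero if $\eta$ is small. Hence $\Bcal_n^{\rm res}(\mu)\gtrsim s^2\simeq n^{-2\alpha/(2\alpha+d)}$.

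Finally, $q<d/(2\gamma_0+d)$ implies $q/(1+2q)<d/(2\alpha+d)$, so the last claim follows from \eqref{Eq:knExponent} and Theorem \ref{Theo:Main}.\qed

\end{document}
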